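\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\Oh}[1]{\mathrm{O}(#1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bq}{\bar q}

\title{A short proof of second order accuracy in the Tracy-Widom limit
for white Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\lambda_1$ be the largest eigenvalue of a real $p\times p$ white
Wishart matrix with $n$ degrees of freedom. A theorem of \citet{ma08}
says that, after suitable centering and scaling, the distribution of
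$\lambda_1$ is within $\Oh{(n\wedge p)^{-2/3}}$ of the orthogonal
Tracy-Widom law, with an error that decays exponentially in the right
tail.

We give a short proof. The square of the distribution function is the
Fredholm determinant of a scalar kernel built from a single Laguerre
function. That function is compared with the Airy function by Taylor's
formula under a contour integral, and Hadamard's inequality does the
rest. The argument also covers odd dimensions and square matrices, and
its constants do not depend on $n/p$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X$ be an $n\times p$ data matrix with independent standard normal
entries, so that $A=X'X$ has the white Wishart distribution $W_p(I,n)$.
The law of its largest eigenvalue $\lambda_1$ is the null distribution of
the largest root test for an identity covariance matrix.
\citet{johnstone01} proved that when $n/p\to\gamma\in(0,\infty)$, this
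law converges after centering and scaling to the distribution $F_1$ of
\citet{tw96}.

How fast it converges depends on the centering. For complex data,
\citet{nek06} found constants that give an error of order
$(n\wedge p)^{-2/3}$. For real data, \citet{johnstone06} proposed
\begin{equation}
\label{eq:constants}
\mu=\bigl(\sqrt a+\sqrt b\bigr)^2,\quad
\sigma=\bigl(\sqrt a+\sqrt b\bigr)
\Bigl(\frac1{\sqrt a}+\frac1{\sqrt b}\Bigr)^{1/3},
\quad\text{where } a=n-\tfrac12,\ b=p-\tfrac12,
\end{equation}
and \citet{ma08,ma12} proved that these give the same rate. Ma's proof
follows the method of \citet{johnstone08}, which \citet{jm12} also
applied to the Gaussian orthogonal ensemble. It compares operators with
$2\times2$ matrix kernels on weighted Hilbert spaces, and it needs
Liouville-Green approximations for two Laguerre functions and their
derivatives. We know of no other complete proof. The higher order
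expansions of \citet{bornemann24,bornemann26} would imply the rate, but in
the real case they rest on unproved hypotheses.

Our starting point is the observation of \citet{forrester00}, based on
\citet{fr01}, that the \emph{square} of such a distribution function is
the determinant of a scalar kernel. We write this kernel exactly in terms
of one Laguerre function, in a form that matches its limit term by term;
see \eqref{eq:central}. A pointwise estimate for that one function then
suffices, and we prove the estimate directly.

\vskip 1em
\textit{Statement of the result.} We prove Ma's theorem in the following
form.

\begin{theorem}
\label{thm:main}
There are a continuous nonincreasing function $C(\cdot)$ and integers
$N_0(s_0)$, $s_0\in\mathbb R$, such that the largest eigenvalue
$\lambda_1$ of $A\sim W_p(I,n)$ satisfies
\begin{equation*}
\bigl|P\{\lambda_1\le\mu+\sigma s\}-F_1(s)\bigr|
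\le C(s_0)\,(n\wedge p)^{-2/3}e^{-s}
\end{equation*}
whenever $s\ge s_0$ and $n\wedge p\ge N_0(s_0)$. Here $\mu$ and $\sigma$
are given by \eqref{eq:constants}.
\end{theorem}

\begin{remark}
Theorem 1 of \citet{ma08} assumes $n/p\to\gamma$, lets $N_0$ depend on
$\gamma$, and has $e^{-s/2}$ in place of $e^{-s}$. It follows from
Theorem~\ref{thm:main}, since $e^{-s}\le e^{-s_0/2}e^{-s/2}$. The proofs
in \citet{ma08,ma12} require that $n\wedge p$ be even and $n\ne p$.
Neither restriction arises here.
\end{remark}

\vskip 1em
\textit{Organization of the paper.} Section~\ref{sec:discussion} comments
on the result and on the origin of the ideas used. Section~\ref{sec:rmt}
derives the kernel. Section~\ref{sec:proof} deduces
Theorem~\ref{thm:main} from an Airy approximation, which is proved in
Section~\ref{sec:laguerre}. Two normalizing constants are evaluated in
Appendix~\ref{appendix}.

\section{Statistical Implications and Discussion}
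\label{sec:discussion}

\subsection{Range of the approximation}

Fix a level $\varepsilon\in(0,1)$. By Theorem~\ref{thm:main}, the test
that rejects when $\lambda_1>\mu+\sigma F_1^{-1}(1-\varepsilon)$ has size
$\varepsilon+\Oh{(n\wedge p)^{-2/3}}$, uniformly over all shapes of the
data matrix. This agrees with the simulations in \citet{ma08}, where the
approximation performs well for odd $p$, for $n=p$, and for $n/p$ as large
as $1000$.

\subsection{Relation to earlier proofs}

\paragraph{The determinant.} The matrix kernel of \citet{tw98} contains
the term $\frac12\sgn(x-y)$ and a derivative. The first calls for the
weighted spaces and regularized determinants of \citet{tw05}, and the
second for asymptotics of derivatives. The scalar kernel contains
neither. Its form \eqref{eq:rank-one} is that of
\citet[Eqs.~(2.6), (2.7)]{forrester00}, where the rank one term is given
by an infinite series. We rederive it and find that term by integration
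by parts. The recursion we use for this goes back to \citet{adler00}.
\citet{bornemann25} used the same recursion, and a Gamma function
normalization equivalent to \eqref{eq:beta}, to treat the level density
for both parities at once.

\paragraph{The cancellation.} In \citet{johnstone08}, \citet{ma08} and
\citet{jm12}, two parts of the kernel each carry an error of order
$(n\wedge p)^{-1/3}$, and an expansion shows that these errors cancel.
Step~3 in the proof of Proposition~\ref{prop:kernel} is an exact version
of their cancellation, carried out before any approximation. A related
symmetrization of the level density appears in \citet{bornemann25}.

\paragraph{The asymptotics.} For $n/p$ bounded, estimates like
Lemma~\ref{lemma:airy} are in \citet{nek06}, \citet{ma08} and
\citet{bornemann24}. We do not use them. Contour integrals are a classical
route to Airy limits; see \citet{bbp05} and \citet{choup06} for complex
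Wishart matrices. Here one fixed contour serves for all large $n,p$ and
all $s\ge s_0$, so the range of $s$ need not be split.

\paragraph{What is quoted.} Apart from textbook facts, we use de Bruijn's
integration formula and the representation \eqref{eq:F1} of the limit law
$F_1$. Both are stated in Section~\ref{sec:rmt}.

\section{Random Matrix Theory}
\label{sec:rmt}

The matrices $X'X$ and $XX'$ have the same largest eigenvalue, and
\eqref{eq:constants} is symmetric in $n$ and $p$. We therefore assume from
now on that $n\ge p\ge2$, and we put $\alpha=n-p$ and $m=p-1$.

\subsection{The limit law and the Laguerre functions}

For a kernel $K$ on an interval $(s,\infty)$, the determinant always means
the Fredholm series
\begin{equation}
\label{eq:fredholm}
\det(I-K)_{(s,\infty)}=1+\sum_{k\ge1}\frac{(-1)^k}{k!}
\int_{(s,\infty)^k}\det\bigl[K(t_i,t_j)\bigr]_{i,j=1}^k\,dt_1\cdots dt_k .
\end{equation}
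The function $F_1$ is strictly positive, by its Painlev\'e representation
\citep{tw96}. It satisfies
\begin{equation}
\label{eq:F1}
\begin{gathered}
F_1(s)^2=\det(I-K_\infty)_{(s,\infty)},\\
K_\infty(s,t)=\Ai(t)+\int_0^\infty\Ai(s+u)\bigl[\Ai(t+u)-\Ai(t)\bigr]\,du .
\end{gathered}
\end{equation}
See \citet[Eq.~(3.5)]{forrester00} or \citet[Eqs.~(3), (4)]{fs05}; we have
transposed their kernel, which does not affect \eqref{eq:fredholm}.

On $(0,\infty)$ write $\ip{f_1}{f_2}=\int_0^\infty f_1f_2\,dx/x$ and
$D=x\,d/dx$, so that
$\ip{Df_1}{f_2}+\ip{f_1}{Df_2}=[f_1f_2]_0^\infty$. With $L_k^\alpha$ the
Laguerre polynomials, let
\begin{equation*}
h_k(x)=(-1)^k\sqrt{\frac{k!}{(k+\alpha)!}}\;x^{(\alpha+1)/2}e^{-x/2}L_k^\alpha(x),
\qquad H_k(x)=\int_0^xh_k(y)\,\frac{dy}y .
\end{equation*}
The $h_k$ are orthonormal and vanish at $0$ and $\infty$. The $H_k$ are
bounded and vanish at $0$. Put $c_k=\frac12\sqrt{k(k+\alpha)}$ and
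$h_{-1}=0$. The three term recurrence and the identity
$DL_k^\alpha=kL_k^\alpha-(k+\alpha)L_{k-1}^\alpha$
\citep[Eqs.~(5.1.10), (5.1.14)]{szego} give
\begin{align}
\tfrac12(x-2k-\alpha-1)\,h_k&=c_kh_{k-1}+c_{k+1}h_{k+1},\label{eq:three}\\
Dh_k&=c_kh_{k-1}-c_{k+1}h_{k+1}.\label{eq:deriv}
\end{align}

\subsection{Scalar determinant and kernel representation}

Define
\begin{equation}
\label{eq:beta}
\beta=\sqrt{r_nr_p},\qquad\text{where}\quad
r_j=\sqrt2\,\Gamma\bigl(\tfrac{j+1}2\bigr)\big/\Gamma\bigl(\tfrac j2\bigr),
\end{equation}
and introduce two multiples of the single function $h=h_m$:
\begin{equation*}
f(x)=\beta h(x),\qquad g(x)=\frac{x-a-b}{2\beta}\,h(x).
\end{equation*}

\begin{proposition}
\label{prop:kernel}
For $x_0>0$, the number $P\{\lambda_1\le x_0\}^2$ is the Fredholm
determinant on $(x_0,\infty)$ of the kernel $M(x,y)/y$, where
\begin{equation}
\label{eq:central}
\boxed{M(x,y)=f(y)+\frac12\int_1^\infty
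\Bigl\{f(\theta x)g(\theta y)+g(\theta x)f(\theta y)
-\bigl[f(\theta x)+g(\theta x)\bigr]f(y)\Bigr\}\frac{d\theta}\theta .}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a scalar determinant.} The ordered eigenvalues
$x_1<\dots<x_p$ of $A$ have density proportional to
$\prod_{i<j}(x_j-x_i)\prod_ix_i^{(\alpha-1)/2}e^{-x_i/2}$
\citep[Section~3.2]{muirhead}. By Vandermonde's formula,
$P\{\lambda_1\le x_0\}=Z(x_0)/Z(\infty)$, where
\begin{equation*}
Z(x_0)=\int_{0<x_1<\dots<x_p<x_0}\det\bigl[h_{j-1}(x_i)\bigr]_{i,j=1}^p
\prod_i\frac{dx_i}{x_i},\qquad Z(\infty)\ne0 .
\end{equation*}
For $0\le j,k\le m$ let
\begin{equation*}
B_{jk}=\int_0^{x_0}\!\!\int_0^{x_0}\sgn(y-x)\,h_j(x)h_k(y)\,\frac{dx}x\frac{dy}y,
\qquad v_j=H_j(x_0).
\end{equation*}
The formula of \citet{db55} states that $Z(x_0)$ is the Pfaffian of $B$ if
$p$ is even, and of
$\left(\begin{smallmatrix}B&v\\-v'&0\end{smallmatrix}\right)$ if $p$ is
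odd. In each case the other matrix is skew-symmetric of odd order, so its
determinant is zero. Thus, for both parities,
\begin{equation*}
Z(x_0)^2=\det B+\det\begin{pmatrix}B&v\\-v'&0\end{pmatrix}
=\det\begin{pmatrix}B&v\\-v'&1\end{pmatrix}
=\det(B+vv')=\det\Bigl[2\int_0^{x_0}H_jh_k\,\frac{dy}y\Bigr].
\end{equation*}
In particular the matrix $[\ip{H_j}{h_k}]$ is invertible. Hence
$U=\operatorname{span}(H_0,\dots,H_m)$ contains unique functions
$G_0,\dots,G_m$ with $\ip{G_j}{h_k}=1_{j=k}$ for $0\le k\le m$. They form
a basis of $U$, and in this basis
\begin{equation*}
P\{\lambda_1\le x_0\}^2
=\det\Bigl[1_{j=k}-\int_{x_0}^\infty G_jh_k\,\frac{dy}y\Bigr]_{j,k=0}^m .
\end{equation*}
By the usual formula for kernels of finite rank, this is the Fredholm
determinant of $M(x,y)/y$ with $M(x,y)=\sum_{k\le m}G_k(x)h_k(y)$. It
remains to show that this $M$ equals \eqref{eq:central}.

Integrating \eqref{eq:deriv} shows that $h_k\in U$ for $k<m$. By
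uniqueness, $G_k=h_k$ for these $k$. Writing $G=G_m$, we have
\begin{equation}
\label{eq:rank-one}
M(x,y)=S(x,y)+G(x)h(y),\qquad S(x,y)=\sum_{k<m}h_k(x)h_k(y).
\end{equation}

\emph{Step 2: the function $G$.} Since $G\in U$, the function $DG$ is a
linear combination of $h_0,\dots,h_m$. The coefficient of $h_k$ is
$\ip{DG}{h_k}=-\ip G{Dh_k}$. By \eqref{eq:deriv}, this is $0$ for $k<m-1$
and $c_m$ for $k=m-1$. The coefficient of $h_m$ is found by pairing with
$G$: it is $\ip G{DG}=\frac12G(\infty)^2$. Appendix~\ref{app:beta} shows
that $G(\infty)=\beta$, so
\begin{equation}
\label{eq:DG}
DG=c_mh_{m-1}+\tfrac12\beta f .
\end{equation}

\emph{Step 3: removing $h_{m-1}$.} By \eqref{eq:deriv}, the derivative of
the sum $S$ telescopes:
\begin{equation}
\label{eq:DS}
(D_x+D_y)S(x,y)=-c_m\bigl[h_{m-1}(x)h(y)+h(x)h_{m-1}(y)\bigr].
\end{equation}
Add \eqref{eq:three} and \eqref{eq:deriv} at $k=m$. Since
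$2m+\alpha+1=a+b$, the result is $2c_mh_{m-1}=Dh+\beta g$. Substituting
this in \eqref{eq:DS} and \eqref{eq:DG} gives
\begin{align*}
(D_x+D_y)\bigl[S(x,y)+\tfrac12h(x)h(y)\bigr]
&=-\tfrac12\bigl[f(x)g(y)+g(x)f(y)\bigr],\\
D\bigl[G-\tfrac12h\bigr]&=\tfrac12\beta\,(f+g).
\end{align*}
Evaluate these at $(\theta x,\theta y)$ and $\theta x$, and integrate over
$\theta\ge1$ against $d\theta/\theta$. The two brackets on the left tend
to $0$ and $\beta$ as $\theta\to\infty$, so
\begin{align*}
S(x,y)+\tfrac12h(x)h(y)
&=\frac12\int_1^\infty\bigl[f(\theta x)g(\theta y)+g(\theta x)f(\theta y)\bigr]
\frac{d\theta}\theta,\\
G(x)-\tfrac12h(x)
&=\beta-\frac\beta2\int_1^\infty\bigl[f(\theta x)+g(\theta x)\bigr]
\frac{d\theta}\theta .
\end{align*}
Multiply the second line by $h(y)$ and add it to the first. By
\eqref{eq:rank-one}, this is \eqref{eq:central}.
\end{proof}

\subsection{Scaling the kernel}

Our small parameters are
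\begin{equation*}
\delta=\Bigl(\frac1{\sqrt a}+\frac1{\sqrt b}\Bigr)^{2/3}
\qquad\text{and}\qquad\tau=\frac\sigma\mu .
\end{equation*}
Since $p/2\le b\le p$, $b\le a$ and $\mu\ge4\sqrt{ab}$, they satisfy
\begin{equation}
\label{eq:delta}
p^{-1/3}\le\delta\le2p^{-1/3},\qquad\sigma=\delta^2\sqrt{ab},
\qquad\tau\le\delta^2/4 .
\end{equation}
Put $\phi(s)=\tau f(\mu+\sigma s)$ and $\psi(s)=\tau g(\mu+\sigma s)$.
As $\mu-a-b=2\sqrt{ab}$, we have
\begin{equation}
\label{eq:psi}
\psi(s)=\frac{\sqrt{ab}}{\beta^2}\Bigl(1+\frac{\delta^2s}2\Bigr)\phi(s).
\end{equation}

In Proposition~\ref{prop:kernel}, substitute $x=\mu(1+\tau s)$,
$y=\mu(1+\tau t)$ and $\theta=1+\tau u$. Then $dy/y=\tau\,dt/(1+\tau t)$,
and $\theta x=\mu+\sigma(s*u)$, where
\begin{equation*}
s*u=s+u+\tau su .
\end{equation*}
For $1+\tau s>0$ we obtain
\begin{equation}
\label{eq:Fnp}
P\{\lambda_1\le\mu+\sigma s\}^2=\det(I-K)_{(s,\infty)},
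\end{equation}
with the kernel $K$ given by
\begin{equation}
\label{eq:K}
\begin{split}
(1+\tau t)K(s,t)=\phi(t)+\frac12\int_0^\infty\Bigl\{
&\phi(s*u)\psi(t*u)+\psi(s*u)\phi(t*u)\\
&-\bigl[\phi(s*u)+\psi(s*u)\bigr]\phi(t)\Bigr\}\frac{du}{1+\tau u}.
\end{split}
\end{equation}
Setting $\tau=0$ and $\phi=\psi=\Ai$ in \eqref{eq:K} gives exactly
$K_\infty$.

\section{Proof}
\label{sec:proof}

\subsection{Preliminaries}

Fix $s_0\in\mathbb R$ and put $\delta_0=1/(6+|s_0|)$. We assume that
$p\ge8\delta_0^{-3}$. By \eqref{eq:delta},
\begin{equation}
\label{eq:standing}
\delta\le\delta_0\le\tfrac16,\qquad\text{and hence}\qquad
1+\tau s\ge\tfrac12\quad\text{for all }s\ge-|s_0| .
\end{equation}
The letter $C$ denotes constants that depend only on $s_0$ and may change
from line to line. Recall that $|\Ai(s)|+|\Ai'(s)|\le Ce^{-2s}$ for
$s\ge s_0$. The only Laguerre asymptotics we need are the following; the
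proof is in Section~\ref{sec:laguerre}.

\begin{lemma}
\label{lemma:airy}
For all $s\ge s_0$, we have $|\phi(s)-\Ai(s)|\le C\delta^2e^{-2s}$.
\end{lemma}

Stirling's formula gives $r_j=\sqrt j\,(1+\Oh{1/j})$. Therefore, with an
absolute implied constant,
\begin{equation}
\label{eq:beta-asym}
\beta^2/\sqrt{ab}=1+\Oh{1/p}=1+\Oh{\delta^3},
\end{equation}
and the same holds for the reciprocal.

\subsection{Kernel convergence}

Let $s,t\ge s_0$ and $u\ge0$, and let $\chi$ stand for either $\phi$ or
$\psi$. Lemma~\ref{lemma:airy}, \eqref{eq:psi} and \eqref{eq:beta-asym}
give $|\chi(s)-\Ai(s)|\le C\delta^2e^{-s}$. By \eqref{eq:standing}, both
$s*u$ and $s+u$ are at least $s+u/2$, and they differ by $\tau|s|u$. The
mean value theorem now yields
\begin{equation*}
|\chi(s*u)-\Ai(s+u)|\le C\delta^2e^{-s-u/2}+C\tau|s|u\,e^{-2s-u}
\le C\delta^2e^{-s-u/2}.
\end{equation*}
In particular $|\chi(s*u)|\le Ce^{-s-u/2}$.

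It follows that each of the four products inside the braces in
\eqref{eq:K} is bounded by $Ce^{-t-u/2}$, and differs from its Airy
counterpart by at most $C\delta^2e^{-t-u/2}$. Also
$|(1+\tau u)^{-1}-1|\le\delta^2u$. Integrating over $u$, we get
\begin{equation*}
|(1+\tau t)K(s,t)-K_\infty(s,t)|\le C\delta^2e^{-t}.
\end{equation*}
Finally $|K_\infty(s,t)|\le Ce^{-2t}$, so
$|\tau tK_\infty(s,t)|\le C\delta^2e^{-t}$. Since $1+\tau t\ge\frac12$, we
conclude that
\begin{equation}
\label{eq:kernel-bd}
|K(s,t)-K_\infty(s,t)|\le C\delta^2e^{-t},\qquad
|K(s,t)|+|K_\infty(s,t)|\le Ce^{-t}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

We compare the two Fredholm series in the standard way
\citep[cf.][Section~3.4]{agz}. Change the $k\times k$ matrix
$[K(t_i,t_j)]$ into $[K_\infty(t_i,t_j)]$ one column at a time. By
\eqref{eq:kernel-bd} and Hadamard's inequality, each of the $k$ steps
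changes the determinant by at most
$\delta^2C^kk^{k/2}e^{-t_1-\dots-t_k}$. Hence \eqref{eq:fredholm},
\eqref{eq:F1} and \eqref{eq:Fnp} give, for $s\ge s_0$,
\begin{equation*}
\bigl|P\{\lambda_1\le\mu+\sigma s\}^2-F_1(s)^2\bigr|
\le\delta^2e^{-s}\sum_{k\ge1}\frac{C^kk^{1+k/2}}{k!}\,e^{-(k-1)s_0}.
\end{equation*}
The series converges, and $\delta^2\le4p^{-2/3}$. Dividing by
$P\{\lambda_1\le\mu+\sigma s\}+F_1(s)\ge F_1(s_0)>0$ proves the bound of
the theorem for each fixed $s_0$.

To make the constant continuous and nonincreasing, let
$C_1\le C_2\le\cdots$ be constants that are valid for
$s_0=-1,-2,\dots$. Set $C(-j)=C_{j+1}$ for integers $j\ge0$, interpolate
linearly, and set $C(s_0)=C_1$ for $s_0>0$. Given $s_0$, let $j$ be the
least positive integer with $-j\le s_0$. Then $C(s_0)\ge C_j$, so the
theorem holds with $N_0(s_0)=8(6+j)^3$. \qed

\section{Laguerre Polynomial Asymptotics}
\label{sec:laguerre}

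This section proves Lemma~\ref{lemma:airy}. Up to a factor close to $1$,
we write $\phi(s)$ as an integral that depends smoothly on $\delta$. At
$\delta=0$ the integral equals $\Ai(s)$ and its $\delta$-derivative
vanishes.

\subsection{A contour integral}

Put $q=\sqrt b/(\sqrt a+\sqrt b)\in(0,\frac12]$, $\bq=1-q$ and
$\kappa=(\bq-q)\delta\ge0$. The definitions give
\begin{equation}
\label{eq:param}
a=\mu\bq^2,\quad b=\mu q^2,\quad\alpha=\mu(\bq-q),\quad
\sigma^{-1}=q\bq\delta,\quad\tau=q\bq\delta^2,\quad\alpha\tau^2=\kappa .
\end{equation}
From $L_m^\alpha(x)=\sum_j\binom{m+\alpha}{m-j}(-x)^j/j!$ and Cauchy's
formula,
\begin{equation*}
(-1)^mL_m^\alpha(x)=\frac1{2\pi i}\oint(1-\xi)^{n-1}\xi^{-p}e^{x\xi}\,d\xi ,
\end{equation*}
where the contour circles $0$ counterclockwise. Take $x=\mu+\sigma s>0$
and substitute $\xi=q-z/\sigma$. Then $\xi=q(1-\bq\delta z)$ and
$1-\xi=\bq(1+q\delta z)$. The integrand is $e^{-xz/\sigma}$ times a
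rational function of $z$ whose only finite pole is $1/(\bq\delta)\ge6$. We
may therefore open the contour to
\begin{equation*}
\mathcal C=\{\max(3,|y|)+iy:\ y\in\mathbb R\},
\end{equation*}
which consists of a vertical segment and two rays at angles $\pm\pi/4$.
Orienting it upwards absorbs the sign in $d\xi=-dz/\sigma$. Using
$x(\frac12-q)=\frac12\alpha(1+\tau s)$, we arrive at
\begin{equation}
\label{eq:contour}
\phi(s)=\rho\,(1+\tau s)^{(\alpha+1)/2}e^{-\alpha\tau s/2}\,
\frac1{2\pi i}\int_{\mathcal C}
\frac{(1+q\delta z)^{a-1/2}}{(1-\bq\delta z)^{b+1/2}}\,e^{-z/\tau-sz}\,dz,
\end{equation}
where
\begin{equation}
\label{eq:rho}
\rho=\beta\sqrt{\frac{\Gamma(p)}{\Gamma(n)}}\;
\mu^{(\alpha-1)/2}\,\bq^{\,n-1}q^{-p}e^{-\alpha/2}=1+\Oh{\delta^3}.
\end{equation}
The last estimate is Stirling's formula; see Appendix~\ref{app:rho}.

The large parameters disappear from \eqref{eq:contour} when we take
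logarithmic derivatives. Let
\begin{equation*}
Q(z)=(1+q\delta z)(1-\bq\delta z)=1-\kappa z-\tau z^2 .
\end{equation*}
By \eqref{eq:param}, $aq\delta=\bq/\tau$ and $b\bq\delta=q/\tau$, so
\begin{equation*}
\frac{aq\delta}{1+q\delta z}+\frac{b\bq\delta}{1-\bq\delta z}-\frac1\tau
=\frac{z^2}{Q(z)},\qquad\text{and also}\qquad
\frac{(\alpha+1)\tau}{1+\tau s}-\alpha\tau=\frac{\tau-\kappa s}{1+\tau s}.
\end{equation*}
Hence $\phi(s)=\rho J(\delta)$, where
\begin{equation}
\label{eq:E}
J(\delta)=\frac1{2\pi i}\int_{\mathcal C}e^E\,dz,\qquad
E=\int_0^z\frac{\zeta^2-\frac12Q'(\zeta)}{Q(\zeta)}\,d\zeta-sz
+\frac12\int_0^s\frac{\tau-\kappa y}{1+\tau y}\,dy ,
\end{equation}
and the $\zeta$-integral is along the segment $[0,z]$.

\subsection{Taylor expansion in $\delta$}

Fix $q\in(0,\frac12]$ and $s\ge s_0$. We now let $\delta$ vary freely in
$[0,\delta_0]$, and define $J(\delta)$ by \eqref{eq:E} with
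$\kappa=(\bq-q)\delta$ and $\tau=q\bq\delta^2$. All bounds below are
uniform in $q$ and $\delta$.

\paragraph{The denominators.} Let $z\in\mathcal C$ and $\zeta\in[0,z]$.
Then $\re\zeta\ge0$, so $|1+q\delta\zeta|\ge1$. Also, either
$\re\zeta\le3$ or $\arg\zeta=\pm\pi/4$, and in both cases
$|1-\bq\delta\zeta|\ge\frac12$. Together with \eqref{eq:standing}, this
shows that both denominators in $E$ have modulus at least $\frac12$. The
quotient rule then gives
\begin{equation}
\label{eq:E-deriv}
|\partial_\delta E|+|\partial_\delta^2E|\le C(1+|z|+|s|)^7 .
\end{equation}

\paragraph{A bound for $e^E$.} On the rays $\zeta=te^{\pm i\pi/4}$,
$t\ge0$, the term in $\kappa$ drops out of the following numerator:
\begin{equation*}
\re\Bigl(\frac{\zeta^2}{Q(\zeta)}\frac{d\zeta}{dt}\Bigr)
=\frac{t^2\bigl(\cos\frac{3\pi}4-\kappa t\cos\frac\pi2-\tau t^2\cos\frac\pi4\bigr)}
{|Q(\zeta)|^2}
=-\frac{t^2(1+\tau t^2)}{\sqrt2\,|Q(\zeta)|^2}
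\le-\frac{t^2}{6(1+\delta_0^2t^2)} .
\end{equation*}
For the inequality we used
$|Q(\zeta)|^2\le4(1+q^2\delta^2t^2)(1+\delta_0^2t^2)$ and
$q^2\delta^2\le\tau$. The right side is never positive, and for
$t\ge1/\delta_0$ it is at most $-1/(12\delta_0^2)\le-(1+|s_0|)$. On the
vertical part of $\mathcal C$, the integral of $\zeta^2/Q$ over $[0,z]$ is
bounded. The term $-\frac12Q'/Q$ contributes
$-\frac12\log|Q(z)|\le\frac12\log2$ to $\re E$. So for all
$z\in\mathcal C$, the first term of $E$ has real part at most
$C-(1+|s_0|)|z|$.

Since $\re z\ge3$ and $s\ge s_0$, the second term has real part at most
$-3(s-s_0)+|s_0||z|$. Since $\kappa\ge0$, the third term is at most
$\frac12\log(1+\tau s)$, whatever the sign of $s$. Altogether,
\begin{equation}
\label{eq:E-bd}
|e^E|\le C(1+|s|)\,e^{-3s-|z|},\qquad z\in\mathcal C .
\end{equation}

\paragraph{Proof of Lemma \ref{lemma:airy}.} By \eqref{eq:E-deriv} and
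\eqref{eq:E-bd}, the function $e^E$ and its first two $\delta$-derivatives
are bounded by $Ce^{-2s-|z|/2}$. We may thus differentiate twice under the
integral sign, and $|J''(\delta)|\le Ce^{-2s}$ on $[0,\delta_0]$. At
$\delta=0$,
\begin{equation*}
E=\frac{z^3}3-sz,\qquad
\partial_\delta E=\frac{\bq-q}4\,(z^4+2z-s^2).
\end{equation*}
The first equality says that $J(0)$ is the standard integral for $\Ai(s)$.
The second gives $J'(0)=0$, because
\begin{equation*}
(z^4+2z-s^2)\,e^{z^3/3-sz}=\frac d{dz}\Bigl[(z^2+s)\,e^{z^3/3-sz}\Bigr]
\end{equation*}
and the bracket vanishes at both ends of $\mathcal C$. Taylor's formula
yields $|J(\delta)-\Ai(s)|\le C\delta^2e^{-2s}$. Since
$\phi(s)=\rho J(\delta)$ and $\rho=1+\Oh{\delta^3}$, the lemma
follows.~\qed

\appendix

\section{Technical Details}
\label{appendix}

\subsection{The value of $G(\infty)$}
\label{app:beta}

Let $d_k=\ip{H_0}{h_k}$ and
\begin{equation*}
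\eta=H_0(\infty)=2^{(\alpha+1)/2}\,
\Gamma\bigl(\tfrac{\alpha+1}2\bigr)\big/\sqrt{\alpha!}\,.
\end{equation*}
Expanding $H_0$ in the basis $G_0,\dots,G_m$ of Step~1 gives
$H_0=\sum_{k<m}d_kh_k+d_mG$. Letting $x\to\infty$, we get
$\eta=d_mG(\infty)$.

We have $d_0=\ip{H_0}{DH_0}=\eta^2/2$. Since
$\ip{H_0}{Dh_k}=-\ip{h_0}{h_k}$, the recursion \eqref{eq:deriv} gives
$c_1d_1=1$ and $c_{k+1}d_{k+1}=c_kd_{k-1}$ for $k\ge1$. Therefore
$c_{k+1}d_{k+1}d_k=\eta^2/2$ for every $k\ge0$. The numbers
$\beta_k=\eta/d_k$ are thus positive and satisfy
\begin{equation*}
\beta_k^2\beta_{k+1}^2=4c_{k+1}^2=(k+1)(k+1+\alpha),\qquad
\beta_0^2=4/\eta^2=r_1r_{1+\alpha}.
\end{equation*}
The last equality is the duplication formula
$\alpha!=2^\alpha\pi^{-1/2}\Gamma(\frac{\alpha+1}2)\Gamma(\frac\alpha2+1)$.
As $r_jr_{j+1}=j$, induction gives $\beta_k^2=r_{k+1}r_{k+1+\alpha}$.
Hence $G(\infty)=\beta_m=\sqrt{r_pr_n}=\beta$.

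\subsection{Asymptotics of $\rho$}
\label{app:rho}

By \eqref{eq:param},
$\mu^{\alpha-1}\bq^{\,2(n-1)}q^{-2p}=a^{n-1}b^{-p}=a^ab^{-b}/\sqrt{ab}$.
Since $\alpha=a-b$, squaring the definition in \eqref{eq:rho} gives
\begin{equation*}
\rho^2=\frac{\beta^2}{\sqrt{ab}}\cdot
\frac{\Gamma(b+\frac12)\,(e/b)^b}{\Gamma(a+\frac12)\,(e/a)^a}.
\end{equation*}
Stirling's formula reads
$\Gamma(x+\frac12)(e/x)^x=\sqrt{2\pi}\,(1+\Oh{1/x})$. With
\eqref{eq:beta-asym} and $\rho>0$, it gives
$\rho=1+\Oh{1/p}=1+\Oh{\delta^3}$, uniformly in $n\ge p$.

\begin{thebibliography}{99}

\bibitem[Adler et~al.(2000)]{adler00}
M.~Adler, P.~J. Forrester, T.~Nagao, and P.~van Moerbeke.
Classical skew orthogonal polynomials and random matrices.
\emph{J. Statist. Phys.}, 99:141--170, 2000.

\bibitem[Anderson et~al.(2010)]{agz}
G.~W. Anderson, A.~Guionnet, and O.~Zeitouni.
\emph{An Introduction to Random Matrices}.
Cambridge University Press, 2010.

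\bibitem[Baik et~al.(2005)]{bbp05}
J.~Baik, G.~Ben~Arous, and S.~P\'ech\'e.
Phase transition of the largest eigenvalue for nonnull complex sample
covariance matrices.
\emph{Ann. Probab.}, 33:1643--1697, 2005.

\bibitem[Bornemann(2024)]{bornemann24}
F.~Bornemann.
Asymptotic expansions of the limit laws of Gaussian and Laguerre (Wishart)
ensembles at the soft edge.
arXiv:2403.07628, 2024.

\bibitem[Bornemann(2025)]{bornemann25}
F.~Bornemann.
Asymptotic expansions of Gaussian and Laguerre ensembles at the soft edge
II: Level densities.
arXiv:2503.12644, 2025.

\bibitem[Bornemann(2026)]{bornemann26}
F.~Bornemann.
Asymptotic expansions of Gaussian and Laguerre ensembles at the soft edge
III: Generating functions.
\emph{SIGMA}, paper 047, 2026. arXiv:2506.18673.

\bibitem[Choup(2006)]{choup06}
L.~N. Choup.
Edgeworth expansion of the largest eigenvalue distribution function of GUE
and LUE.
\emph{Int. Math. Res. Not.}, Art. ID 61049, 2006.

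\bibitem[de~Bruijn(1955)]{db55}
N.~G. de~Bruijn.
On some multiple integrals involving determinants.
\emph{J. Indian Math. Soc.}, 19:133--151, 1955.

\bibitem[El~Karoui(2006)]{nek06}
N.~El~Karoui.
A rate of convergence result for the largest eigenvalue of complex white
Wishart matrices.
\emph{Ann. Probab.}, 34:2077--2117, 2006.

\bibitem[Ferrari and Spohn(2005)]{fs05}
P.~L. Ferrari and H.~Spohn.
A determinantal formula for the GOE Tracy-Widom distribution.
\emph{J. Phys. A}, 38:L557--L561, 2005.

\bibitem[Forrester(2000)]{forrester00}
P.~J. Forrester.
Painlev\'e transcendent evaluation of the scaled distribution of the
smallest eigenvalue in the Laguerre orthogonal and symplectic ensembles.
arXiv:nlin/0005064, 2000.

\bibitem[Forrester and Rains(2001)]{fr01}
P.~J. Forrester and E.~M. Rains.
Inter-relationships between orthogonal, unitary and symplectic matrix
ensembles.
In \emph{Random Matrix Models and Their Applications}, MSRI Publ. 40,
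pages 171--207. Cambridge University Press, 2001.

\bibitem[Johnstone(2001)]{johnstone01}
I.~M. Johnstone.
On the distribution of the largest eigenvalue in principal components
analysis.
\emph{Ann. Statist.}, 29:295--327, 2001.

\bibitem[Johnstone(2006)]{johnstone06}
I.~M. Johnstone.
High dimensional statistical inference and random matrices.
arXiv:math/0611589, 2006.

\bibitem[Johnstone(2008)]{johnstone08}
I.~M. Johnstone.
Multivariate analysis and Jacobi ensembles: Largest eigenvalue,
Tracy-Widom limits and rates of convergence.
\emph{Ann. Statist.}, 36:2638--2716, 2008.

\bibitem[Johnstone and Ma(2012)]{jm12}
I.~M. Johnstone and Z.~Ma.
Fast approach to the Tracy-Widom law at the edge of GOE and GUE.
\emph{Ann. Appl. Probab.}, 22:1962--1988, 2012.

\bibitem[Ma(2008)]{ma08}
Z.~Ma.
Accuracy of the Tracy-Widom limit for the largest eigenvalue in white
Wishart matrices.
arXiv:0810.1329, 2008.

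\bibitem[Ma(2012)]{ma12}
Z.~Ma.
Accuracy of the Tracy-Widom limits for the extreme eigenvalues in white
Wishart matrices.
\emph{Bernoulli}, 18:322--359, 2012.

\bibitem[Muirhead(1982)]{muirhead}
R.~J. Muirhead.
\emph{Aspects of Multivariate Statistical Theory}.
John Wiley and Sons, 1982.

\bibitem[Szeg\H{o}(1975)]{szego}
G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}.
Amer. Math. Soc., 4th edition, 1975.

\bibitem[Tracy and Widom(1996)]{tw96}
C.~A. Tracy and H.~Widom.
On orthogonal and symplectic matrix ensembles.
\emph{Commun. Math. Phys.}, 177:727--754, 1996.

\bibitem[Tracy and Widom(1998)]{tw98}
C.~A. Tracy and H.~Widom.
Correlation functions, cluster functions, and spacing distributions for
random matrices.
\emph{J. Statist. Phys.}, 92:809--835, 1998.

\bibitem[Tracy and Widom(2005)]{tw05}
C.~A. Tracy and H.~Widom.
Matrix kernels for the Gaussian orthogonal and symplectic ensembles.
\emph{Ann. Inst. Fourier}, 55:2197--2207, 2005.

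\end{thebibliography}

\end{document}
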